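# Sharp Integrability Thresholds for Gaussian Kernel Perron–Frobenius Operators on Intervals and Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klus, Schuster, and Muandet introduced the kernel Perron–Frobenius operator and asked when it approximates the Perron–Frobenius operator on $L^1$. We determine the required integrability for the Gaussian kernel with fixed bandwidth and a smooth positive reference density on $[-1,1]^d$. As the regularization vanishes, $L^1$ convergence holds for all systems with transition densities bounded in $L^q$ if and only if $q>4/3$ for $d=1$, and if and only if $q\ge2$ for $d\ge2$. The second threshold is caused by Besicovitch sets, and below it even convergence in measure can fail. We also treat all infinitely differentiable radial kernels with nonincreasing spectral density. For continuous positive reference densities, convergence on $L^p$ fails for $p=1$ on every convex body, for $p\notin(4/3,4)$ on an interval, and for $p\ne2$ on a ball of dimension at least two. We illustrate the results with unimodal maps and with the eigenfunctions of a reversible Markov chain.

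## 1 Introduction

The Perron–Frobenius operator $\mathcal P$ describes how a dynamical system transports probability densities. Its natural domain is $L^1$, where the norm measures errors in probabilities. Singular densities are common in this setting: the logistic map already sends the uniform density to one that is not square-integrable.

Klus et al. (2020) represent $\mathcal P$ in a reproducing kernel Hilbert space (RKHS) by $\mathcal P_\varepsilon=(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\mathcal C_{YX}$ and study its estimation from data. In their Section 3.3.1, they ask under which conditions this operator approximates $\mathcal P$ on $L^1$. Later work established approximation results and learning rates for conditional expectation operators in $L^2$, RKHS, and related Hilbert space norms (Mollenhauer and Koltai, 2020; Li et al., 2022; Kostic et al., 2023; Philipp et al., 2023). Köhler (2023) proves $L^p$ consistency of regularized kernel methods with $p$ tied to the growth of the loss, which for least squares again means $p=2$.

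Hilbert space arguments give $\mathcal P_\varepsilon g\to\mathcal Pg$ in $L^1$ whenever $\mathcal Pg\in L^2$. We determine how far this condition can be relaxed. The kernel and the reference density are fixed, and the latter may be uniform, so the obstructions are not caused by poor sampling. Our contributions are:

1. For the Gaussian kernel on an interval, $\mathcal Pg\in L^q$ suffices if and only if $q>4/3$ (Section 3.3).
2. For the Gaussian kernel on a cube of dimension at least two, no exponent $q<2$ suffices, even for convergence in measure (Section 3.4).
3. For smooth radial kernels with nonincreasing spectral density, we derive scaling limits that restrict $L^p$ convergence on convex domains. On an interval, none of these kernels has a larger range of exponents than the Gaussian (Section 3.5).
4. For the Gaussian kernel, the maps $x\mapsto1-2|x|^s$, and the constant initial density, $L^1$ convergence holds if and only if $s<4$ (Section 4).

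Section 2 fixes the notation and states the classical results we use. Section 3 contains the theorems and their proofs, Section 4 the examples, and Section 5 open problems.

## 2 Notation and Preliminaries

The state space $\mathbb X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The reference density $\rho$ is a probability density on $\mathbb X$ that is positive almost everywhere. We set $\mu=\rho\,dx$ and $L^p=L^p(\mu)$, with norm $\|\cdot\|_p$. A *density* is a function $h\ge0$ with $\int h\,d\mu=1$. Constants $C$ do not depend on $\varepsilon$ and may change from line to line.

### 2.1 Reproducing Kernel Hilbert Spaces

**Definition 2.1 (Smooth radial kernel).** We call $k$ a *smooth radial kernel* if it is infinitely differentiable and
$$k(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}S(|\xi|)\,d\xi,$$
where the spectral density $S(|\xi|)$ is integrable, nonnegative, not almost everywhere zero, and nonincreasing in $|\xi|$.

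Examples are the Gaussian kernel $e^{-c|x-x'|^2}$ with $c>0$ and the inverse multiquadrics. Let $\mathbb H$ be the RKHS of $k$ on $\mathbb X$, and let $\phi(x)=k(x,\cdot)$. The space $\mathbb H$ is dense in $C(\mathbb X)$, because a measure annihilating it has an entire Fourier transform that vanishes on a ball.

For $h\in L^1$, put $\mathcal Eh=\int\phi\,h\,d\mu\in\mathbb H$. The covariance operator $\mathcal C_{XX}$ is the restriction of $\mathcal E$ to $\mathbb H$. Define
$$\mathcal R_\varepsilon=(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\mathcal E,\qquad \langle u,v\rangle_\varepsilon=\int uv\,d\mu+\varepsilon\langle u,v\rangle_{\mathbb H}.$$
On $L^2$, the operators $\mathcal R_\varepsilon$ are self-adjoint, satisfy $0\le\mathcal R_\varepsilon\le\mathcal I$, and converge strongly to $\mathcal I$ as $\varepsilon\to0$. The spectral theorem also gives
$$\|u-\mathcal R_\varepsilon u\|_2\le\sqrt\varepsilon\,\|u\|_{\mathbb H},\qquad \|\mathcal R_\varepsilon h\|_2\le\frac{\|\mathcal Eh\|_{\mathbb H}}{\sqrt\varepsilon},\qquad \|\mathcal R_\varepsilon h\|_\varepsilon\le\|h\|_2. \tag{1}$$

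For $1\le p<\infty$, we say that $\mathcal R_\varepsilon$ *converges on $L^p$* if $\|\mathcal R_\varepsilon h-h\|_p\to0$ for every $h\in L^p$. Since $\mathcal C_{XX}$ is injective, $\mathcal R_\varepsilon u\to u$ in $\mathbb H$ for $u\in\mathbb H$. Convergence on $L^p$ is therefore equivalent to $\sup_\varepsilon\|\mathcal R_\varepsilon\|_{L^p\to L^p}<\infty$. This supremum is the same for conjugate exponents.

### 2.2 Transfer Operators

Let $X\sim\mu$, and let $Y\in\mathbb X$ be the state one lag time later. We assume that the law of $Y$ is absolutely continuous.

**Definition 2.2 (Transfer operators).** The *Perron–Frobenius operator* $\mathcal P\colon L^1\to L^1$ with respect to $\rho$ is defined by $\int u\,\mathcal Pg\,d\mu=\mathbb E[u(Y)g(X)]$ for bounded $u$. With $\mathcal C_{YX}g=\mathbb E[\phi(Y)g(X)]$, the *kernel Perron–Frobenius operator* is $\mathcal P_\varepsilon=(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\mathcal C_{YX}$.

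This formula makes sense for all $g\in L^1$. Since $\mathcal C_{YX}=\mathcal E\mathcal P$, we have
$$\mathcal P_\varepsilon=\mathcal R_\varepsilon\mathcal P. \tag{2}$$

**Remark 2.3.** Every density $h$ occurs as $\mathcal Pg$ in two ways.

(i) If $Y=F(X)$ for a $\mu$-preserving map $F$, then $g=h\circ F$ has the same distribution as $h$, and $\mathcal Pg=h$.

(ii) If $Y\sim h\mu$ independently of $X$, then $\mathcal P$ has rank one and $\mathcal Pg=h$ for every density $g$, including those in $\mathbb H$.

Counterexamples for $\mathcal R_\varepsilon$ thus apply to every measure-preserving map, and also to a system with a compact transfer operator.

### 2.3 Orthogonal Expansions

We use the following classical results.

**(P)** The partial sum operators $L_N$ of the Legendre series are uniformly bounded on $L^q[-1,1]$ for $4/3<q<4$ (Pollard, 1947).

**(K)** Let $p_n$ be the orthonormal polynomials for a positive Lipschitz weight on $[-1,1]$. Then, for $|x|<1$,
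$$|p_n(x)|\le C\min\big\{\sqrt{n+1},\,(1-x^2)^{-1/4}\big\},\qquad \liminf_{m\to\infty}\frac1m\sum_{n<m}p_n(x)^2\ge\frac{1}{C\sqrt{1-x^2}}.$$
For the Legendre weight, see Szegő (1975, Sections 7.21, 7.3, and 8.21). The first bound carries over by Korous's theorem (ibid., Theorem 7.1.3). The second carries over because comparable weights have comparable Christoffel functions.

**(F)** Let $1<r<\infty$ with $r\ne2$. The indicator of a ball in $\mathbb R^d$, $d\ge2$, is not an $L^r$ Fourier multiplier. Moreover, no constant $C$ satisfies
$$\Big\|\Big(\sum_j|H_jv_j|^2\Big)^{1/2}\Big\|_{L^r(\mathbb R^2)}\le C\Big\|\Big(\sum_j|v_j|^2\Big)^{1/2}\Big\|_{L^r(\mathbb R^2)} \tag{3}$$
for all finite families of functions $v_j$ and Fourier projections $H_j$ onto half-planes through the origin. Fefferman (1971) proves the first statement by way of the second.

## 3 Convergence of Kernel Perron–Frobenius Operators

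### 3.1 Main Results

Table 1 gives an overview. The assumptions on $\rho$ are stated in the theorems, and the uniform density satisfies all of them.

**Table 1.** Conditions for $\mathcal P_\varepsilon g\to\mathcal Pg$.

| Kernel | State space | In $L^1$, whenever $\mathcal Pg\in L^q$ | In $L^p$, whenever $\mathcal Pg\in L^p$ |
|---|---|---|---|
| Gaussian | interval | iff $q>4/3$ | iff $4/3<p<4$ |
| Gaussian | cube, $d\ge2$ | iff $q\ge2$ | iff $p=2$ |
| smooth radial | convex body | only if $q>1$ | only if $p>1$ |
| smooth radial | interval | only if $q>1$ | only if $4/3<p<4$ |
| smooth radial | ball, $d\ge2$ | only if $q>1$ | iff $p=2$ |

**Theorem 3.1.** *Let $k$ be Gaussian, $\mathbb X=[-1,1]$, and $\rho\in C^2(\mathbb X)$ strictly positive. Let $\varepsilon_j\downarrow0$ with $\varepsilon_j/\varepsilon_{j+1}$ bounded.*

*(i) $\mathcal R_\varepsilon$ converges on $L^q$ for $4/3<q<4$.*

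*(ii) There is a density $h\in L^{4/3}$ with $\sup_j\|\mathcal R_{\varepsilon_j}h\|_1=\infty$.*

*(iii) For a density $h$, put $\beta=\limsup_{t\downarrow0}t^{-1/4}\int_{1-t}^1h\,d\mu$. If $\beta>0$, then $\mathcal R_{\varepsilon_j}h$ does not converge in $L^1$. If $\beta=\infty$, it is unbounded in $L^1$.*

**Theorem 3.2.** *Let $k$ be Gaussian, $\mathbb X=[-1,1]^d$ with $d\ge2$, and $\int_{\mathbb X}\rho^{-1}dx<\infty$. Let $\varepsilon_j\to0$ be any positive sequence.*

*(i) There is a density $h\in\bigcap_{q<2}L^q$ for which $\mathcal R_{\varepsilon_j}h$ is unbounded in measure, that is,*
$$\lim_{t\to\infty}\sup_j\mu\big(|\mathcal R_{\varepsilon_j}h|>t\big)>0.$$

*(ii) For all $\psi$ in a residual subset of $C(\mathbb X)$, we have $\sup_j\|\mathcal R_{\varepsilon_j}\psi\|_p=\infty$ for every $p>2$.*

**Theorem 3.3.** *Let $k$ be a smooth radial kernel, and let $\rho$ be continuous and strictly positive on the convex body $\mathbb X$. Suppose that $\mathcal R_\varepsilon$ converges on $L^p$. Then $p>1$. If $d=1$, then $4/3<p<4$. If $\mathbb X$ is a Euclidean ball and $d\ge2$, then $p=2$.*

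In terms of the dynamics, the first two theorems give the following criterion.

**Corollary 3.4.** *Let $k$ be Gaussian, $\mathbb X=[-1,1]^d$, $\rho\in C^2(\mathbb X)$ strictly positive, and $q\ge1$. Consider the systems whose transition densities satisfy $\sup_x\|p_\tau(\cdot\mid x)\|_q<\infty$. Then $\|\mathcal P_\varepsilon g-\mathcal Pg\|_1\to0$ for all these systems and all $g\in L^1$ if and only if $q>4/3$ when $d=1$, and $q\ge2$ when $d\ge2$.*

*Proof.* For these systems, $\mathcal P$ maps $L^1$ into $L^q$ by Minkowski's inequality. Sufficiency follows from (2), Theorem 3.1(i), and convergence on $L^2$. Necessity follows from Theorems 3.1(ii) and 3.2(i) together with Remark 2.3(ii). ∎

### 3.2 Chebyshev Polynomials and the Gaussian RKHS

Let $k(x,x')=e^{-c|x-x'|^2}$ on $[-1,1]^d$, and let $T_n$ be the Chebyshev polynomials. Put
$$w(x)=e^{-c|x|^2},\qquad \upsilon(x)=\prod_{i=1}^d\frac1{\pi\sqrt{1-x_i^2}},\qquad \theta_n=\frac{(c/2)^n}{n!}.$$
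For $\alpha\in\mathbb Z^d$, write $T_\alpha(x)=\prod_iT_{|\alpha_i|}(x_i)$ and $\theta_\alpha=\prod_i\theta_{|\alpha_i|}$. The next result lets the numbers $\theta_\alpha$ play the role of the eigenvalues of $\mathcal C_{XX}$.

**Proposition 3.5.** *For all $\alpha$ and all $u\in\mathbb H$,*
$$\|wT_\alpha\|_{\mathbb H}\le C\theta_\alpha^{-1/2},\qquad \Big|\int\frac uw\,T_\alpha\,\upsilon\,dx\Big|\le C\theta_\alpha^{1/2}\|u\|_{\mathbb H}.$$

*Proof.* Both bounds tensorize, so let $d=1$. The functions $\sqrt{(2c)^j/j!}\,w(x)x^j$ form an orthonormal basis of $\mathbb H$ (Steinwart et al., 2006). The coefficient of $x^{n-2j}$ in $T_n$ has modulus at most $2^{n-2j}\binom{n-j}j$. Hence
$$\theta_n\|wT_n\|_{\mathbb H}^2\le\sum_{j\le n/2}\frac{(c/2)^{2j}}{j!^2}\,\frac{(n-j)!^2}{n!\,(n-2j)!}\le e^c,$$
since the last fraction is at most one.

Next, $\int x^{n+2j}T_n\upsilon\,dx=2^{-n-2j}\binom{n+2j}j$ for $j\ge0$, and all other moments vanish. The squared norm of the functional in the second bound is therefore
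$$\theta_n\sum_{j\ge0}\frac{(c/2)^{2j}}{j!^2}\,\frac{n!\,(n+2j)!}{(n+j)!^2}\le e^{2c}\theta_n,$$
since the last fraction is at most $\binom{2j}j\le4^j$. ∎

### 3.3 Intervals

In one dimension, the numbers $\theta_n$ decay so fast that $\mathcal R_\varepsilon$ is close to an orthogonal projection.

*Proof of Theorem 3.1.* Let $p_n$ be the orthonormal polynomials for the weight $W=w^2\rho$. Then $e_n=wp_n$ is an orthonormal basis of $L^2$. By (K), $\sup_n\|e_n\|_r<\infty$ for $r<4$. Hölder's inequality then gives $\inf_n\|e_n\|_1>0$. For $h\in L^1$, write
$$b_n=\int he_n\,d\mu,\qquad S_Nh=\sum_{n\le N}b_ne_n.$$
By (K), $|b_n|\le C\sqrt{n+1}\,\|h\|_1$.

*Comparison with $S_N$.* Since $\theta_{n+1}/\theta_n=c/(2n+2)$, we have $\theta_m/\theta_n\le C4^{-(m-n)}$ for $m\ge n$. The Chebyshev coefficients of $p_n$ are bounded by $C\int(1-x^2)^{-3/4}dx$. Proposition 3.5 thus yields $\|e_n\|_{\mathbb H}\le C\theta_n^{-1/2}$.

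If $\|u\|_{\mathbb H}\le1$, the same proposition gives $u=w\sum_ju_jT_j$ with $|u_j|\le C\theta_j^{1/2}$. The terms with $j<n$ are orthogonal to $e_n$, so $\|\mathcal Ee_n\|_{\mathbb H}\le C\theta_n^{1/2}$.

For small $\varepsilon$, choose $N$ with $\theta_{N+1}<\varepsilon\le\theta_N$. Apply the first bound in (1) to $e_n$ for $n\le N$, and the second for $n>N$. This gives
$$\|\mathcal R_\varepsilon h-S_Nh\|_2\le C\max\Big\{\frac\varepsilon{\theta_N},\frac{\theta_{N+1}}\varepsilon\Big\}^{1/2}\sum_n2^{-|n-N|}|b_n| \tag{4}$$
for $h\in L^2$, and by continuity for $h\in L^1$.

*(i)* Let $4/3<q\le2$. Then $|b_n|\le C\|h\|_q$, so the right side of (4) is at most $C\|h\|_q$. It remains to bound $S_N$. By Jackson's theorem, there are polynomials $W_j$ of degree at most $j$ with $\|W-W_j\|_\infty\le C(1+j)^{-2}$. Write $h=wv$. Since $v-L_Nv$ is orthogonal in $L^2(dx)$ to polynomials of degree at most $N$,
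$$S_Nh-wL_Nv=\sum_{n\le N}e_n\int(v-L_Nv)\,p_n\,(W-W_{N-n})\,dx.$$
By (P) and (K), $\|S_Nh\|_q\le C\|h\|_q$. Thus $\mathcal R_\varepsilon$ is uniformly bounded on $L^q$. Duality covers $2<q<4$.

*A necessary condition.* For each large $N$, choose a member $\varepsilon^{(N)}$ of the given sequence within a fixed factor of $\sqrt{\theta_N\theta_{N+1}}$. The prefactor in (4) is then $O(N^{-1/4})$. Since $S_Nh-S_{N-1}h=b_Ne_N$,
$$|b_N|\le C\|\mathcal R_{\varepsilon^{(N)}}h-\mathcal R_{\varepsilon^{(N-1)}}h\|_1+CN^{-1/4}\sum_n2^{-|n-N|}|b_n|.$$
Suppose that $\mathcal R_{\varepsilon_j}h$ is bounded in $L^1$. Starting from $b_n=O(n^{1/2})$, two applications of this inequality give $b_n=O(1)$. If $\mathcal R_{\varepsilon_j}h$ converges in $L^1$, a third application gives $b_n\to0$.

*(ii)* If $\sup_n\|e_n\|_4$ were finite, the averages $m^{-1}\sum_{n<m}e_n^2$ would be bounded in $L^2$. By (K) and Fatou's lemma, $(1-x^2)^{-1/2}$ would then lie in $L^2$, which is false. The uniform boundedness principle therefore gives $h\in L^{4/3}$ with unbounded $b_n$. Its positive or negative part, normalized, is the required density.

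*(iii)* The formula
$$v_m(\cos\vartheta)=\frac1m\,\frac{\sin^2(m\vartheta/2)}{\sin^2(\vartheta/2)}$$
defines a polynomial of degree $m-1$ that is nonnegative on $\mathbb X$. It satisfies $v_m\ge4m/\pi^2$ on $[1-m^{-2},1]$. The bound $v_m(\cos\vartheta)\le\min\{m,\pi^2/(m\vartheta^2)\}$ gives $\|v_m\|_2\le C$. Consequently,
$$m\int_{1-m^{-2}}^1h\,d\mu\le C\int h\,wv_m\,d\mu\le C\Big(\sum_{n<m}b_n^2\Big)^{1/2}.$$
Thus $b_n=O(1)$ implies $\beta<\infty$, and $b_n\to0$ implies $\beta=0$. ∎

### 3.4 Cubes

In higher dimensions, $\mathcal R_\varepsilon$ approximately retains the Chebyshev modes with $\theta_\alpha>\varepsilon$. To leading order, this index set is a simplex. The factorials bend its outer face slightly, and this curvature is enough to invoke (F).

Throughout this subsection, the assumptions of Theorem 3.2 hold.

**Proposition 3.6.** *Let $\varepsilon\to0$, and let $\alpha$ depend on $\varepsilon$.*

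*(i) If $\theta_{\alpha+\gamma}/\varepsilon\to\infty$ for each fixed $\gamma\in\mathbb Z^d$, then $\|\mathcal R_\varepsilon T_\alpha-T_\alpha\|_2\to0$.*

*(ii) If $\theta_{\alpha+\gamma}/\varepsilon\to0$ for each fixed $\gamma\in\mathbb Z^d$, then $\|\mathcal R_\varepsilon T_\alpha\|_2\to0$.*

*Proof.* For a fixed polynomial $Q$, the product $QT_\alpha$ is a finite linear combination of the $T_{\alpha+\gamma}$, with coefficients independent of $\alpha$. Also $|T_\alpha|\le1$.

(i) By (1),
$$\|T_\alpha-\mathcal R_\varepsilon T_\alpha\|_2\le\|1-wQ\|_2+\sqrt\varepsilon\,\|wQT_\alpha\|_{\mathbb H}.$$
The second term tends to zero by Proposition 3.5. The first is arbitrarily small for suitable $Q$.

(ii) Put $z=\upsilon\prod_i(1-x_i^2)/(w\rho)$. This function is positive almost everywhere, and it lies in $L^2$ because $\rho^{-1}$ is integrable. Polynomials are dense in $L^2(z^2\mu)$, so $\|1-zQ\|_2$ can be made arbitrarily small. By (1),
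$$\|\mathcal R_\varepsilon T_\alpha\|_2\le\|1-zQ\|_2+\varepsilon^{-1/2}\|\mathcal E(zQT_\alpha)\|_{\mathbb H}.$$
With $\widetilde Q=Q\prod_i(1-x_i^2)$, we have $\langle u,\mathcal E(zQT_\alpha)\rangle_{\mathbb H}=\int(u/w)\,\widetilde QT_\alpha\,\upsilon\,dx$. The last term therefore tends to zero by Proposition 3.5. ∎

**Proposition 3.7.** *Let $1\le q<2$ and $B>0$. For every sufficiently small $\varepsilon$, there is a real polynomial $h$ with*
$$\mu\big(|\mathcal R_\varepsilon h|>B\|h\|_q\big)>1/30.$$

*Proof.* Suppose that this fails along a sequence $\varepsilon\to0$. Along that sequence, every complex polynomial $h$ satisfies
$$\mu\big(|\mathcal R_\varepsilon h|>2B\|h\|_q\big)\le1/15. \tag{5}$$

*Step 1: A parabolic cutoff.* Fix an irrational number $m>0$. Choose $N$ with $\theta_{N+1}^2<\varepsilon\le\theta_N^2$, and put
$$K=\lfloor N^{1/4}\rfloor,\qquad L=\big\lfloor(2KN\log N/m)^{1/2}\big\rfloor.$$
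Then $K$, $L/K$, and $N/L$ tend to infinity. For fixed $(a,b)\in\mathbb Z^2$, let
$$\alpha(a,b)=(N+Ka+Lb,\;N+Ka-Lb,\;0,\dots,0).$$
For $|j|\le N/2$,
$$\log\frac{\theta_{N+j}}{\theta_N}=-j\log\frac{2N}c-\frac{j^2}{2N}+O\Big(\frac{|j|}N+\frac{|j|^3}{N^2}\Big).$$
Moreover, $\log\varepsilon=2\log\theta_N+O(\log N)$, and a fixed shift $\gamma$ changes $\log\theta_{\alpha(a,b)}$ by $O(\log N)$. Hence
$$\log\frac{\theta_{\alpha(a,b)+\gamma}}\varepsilon=-2K\log N\,\Big(a+\frac{b^2}m+o(1)\Big).$$
Since $m$ is irrational, $a+b^2/m\ne0$ unless $a=b=0$.

Equip $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ with normalized measure. Let $\Pi_m$ be the Fourier projection onto $\{(a,b):a+b^2/m<0\}$. For a nonzero trigonometric polynomial $G$ of mean zero, put $JG=\sum\widehat G(a,b)\,T_{\alpha(a,b)}$. Proposition 3.6 yields
$$\|\mathcal R_\varepsilon JG-J\Pi_mG\|_2\to0. \tag{6}$$

*Step 2: Passage to the torus.* Write $x_i=\cos\vartheta_i$, $\xi=\vartheta_1+\vartheta_2$, and $\eta=\vartheta_1-\vartheta_2$. Then
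$$JG=\frac14\sum_\pm\Big(e^{\pm iN\xi}\,G(\pm K\xi,\pm L\eta)+e^{\pm iN\eta}\,G(\pm K\eta,\pm L\xi)\Big).$$
Under $\mu$, the pair $(\xi,\eta)$ has an absolutely continuous law. By the Riemann–Lebesgue lemma, the six angles $K\xi,L\xi,N\xi,K\eta,L\eta,N\eta$ converge jointly in law to independent uniform angles. In particular, $\limsup\|JG\|_q\le\|G\|_q$.

Let $Z$ be the resulting limit in law of $J\Pi_mG$. By (5) and (6),
$$\mathbb P\big(|Z|>3B\|G\|_q\big)\le1/15.$$
Let $\varphi$ be the limit angle corresponding to $N\xi$. Given the other five angles, $Z=\frac14(e^{i\varphi}z_1+e^{-i\varphi}z_2)+z_3$, where $z_1$ is the value of $\Pi_mG$ at a uniform point. Averaging $e^{-i\varphi}Z$ over three equally spaced values of $\varphi$ gives $z_1/4$. So $|Z|\ge|z_1|/4$ with conditional probability at least $1/3$.

Since $\Pi_m$ annihilates constants and subtracting the mean at most doubles the norm, we obtain
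$$\big|\{|\Pi_mG|>24B\|G\|_q\}\big|\le1/5 \tag{7}$$
for every trigonometric polynomial $G$.

*Step 3: A weak-type bound.* We use the random translations of Stein (1961). Let $\|G\|_q=1$, and suppose that $E=\{|\Pi_mG|>t\}$ has positive measure. Let $\widetilde G$ be a sum of $n=\lceil1/|E|\rceil$ independent uniform translates of $G$ with independent random signs. Since $q\le2$, we have $\mathbb E\|\widetilde G\|_q\le n^{1/q}$.

At each point, some summand of $\Pi_m\widetilde G$ exceeds $t$ in modulus with probability at least $1-e^{-1}$. When this happens, the whole sum does so for at least one of the two signs of that summand. The expected measure of $\{|\Pi_m\widetilde G|>t\}$ is therefore greater than $3/10$.

By Markov's inequality, some realization satisfies both $\|\widetilde G\|_q\le10n^{1/q}$ and $|\{|\Pi_m\widetilde G|>t\}|>1/5$. Now (7) gives $t\le240B\,(2/|E|)^{1/q}$. Thus $\Pi_m$ is of weak type $(q,q)$, uniformly in $m$. By interpolation with $L^2$, it is uniformly bounded on $L^r(\mathbb T^2)$ for any fixed $r\in(q,2)$.

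*Step 4: The contradiction.* Let $D=\{(a,b)\in\mathbb R^2:a+b^2<0\}$, so that $\Pi_m$ has symbol $1_D(\cdot/m)$. Apply $\Pi_m$ to the periodization of $v(m\,\cdot)$, where $\widehat v\in C_c^\infty(\mathbb R^2)$, and rescale. As $m\to\infty$, convergence of Riemann sums and Fatou's lemma show that $1_D$ is an $L^r(\mathbb R^2)$ multiplier.

We finish with Meyer's argument from Fefferman (1971). For points $\zeta_j\in\partial D$, the operators with symbols $1_{t(D-\zeta_j)}$ are modulations of a single operator whose norm does not depend on $t$. By the Marcinkiewicz–Zygmund theorem, they satisfy the square function bound (3). Letting $t\to\infty$ gives (3) for the tangent half-planes of $D$.

The tangent lines of the parabola take every direction but one. Passing to complements and rotating therefore gives (3) for all finite families of half-planes. This contradicts (F). ∎

*Proof of Theorem 3.2.* (i) Suppose that $\mathcal R_{\varepsilon_j}h$ is bounded in measure for every $h$ in the Fréchet space $\bigcap_{q<2}L^q$. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6), the operators are equicontinuous for the topology of convergence in measure. Hence there are $q<2$ and $B$ such that $\mu(|\mathcal R_{\varepsilon_j}h|>B\|h\|_q)\le1/30$ for all $j$ and $h$. This contradicts Proposition 3.7. As before, a normalized positive or negative part gives a density.

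(ii) Let $2<p<\infty$, and let $q$ be the conjugate exponent. By duality and Proposition 3.7,
$$\|\mathcal R_\varepsilon\|_{C(\mathbb X)\to L^p}=\|\mathcal R_\varepsilon\|_{L^q\to L^1}\to\infty.$$
So the functions with unbounded orbit in $L^p$ form a residual set. Intersect these sets over $p=2+1/i$, $i\in\mathbb N$. ∎

### 3.5 Smooth Radial Kernels

For general kernels, we replace explicit expansions by an invariance property. Let $\Gamma(x)=Ax+b$ map $\mathbb X$ into itself, with $A$ invertible and $\|A\|\le1$. Then
$$\|u\circ\Gamma\|_{\mathbb H}^2\le|\det A|^{-1}\|u\|_{\mathbb H}^2. \tag{8}$$
On $\mathbb R^d$, this holds because the squared RKHS norm is a multiple of $\int|\widehat u(\xi)|^2/S(|\xi|)\,d\xi$ and $S(|A^\top\xi|)\ge S(|\xi|)$. It passes to $\mathbb X$ by taking extensions of minimal norm.

We consider two cases. In the *interior case*, $0$ is an interior point of $\mathbb X$ and $\mathbb K=\mathbb R^d$. In the *endpoint case*, $d=1$, the left endpoint of $\mathbb X$ is $0$, and $\mathbb K=[0,\infty)$. A matrix $A$ is *admissible* if it is invertible, $\|A\|\le1$, and $A\mathbb X\subset\mathbb X$. Function spaces on $\mathbb K$ refer to Lebesgue measure.

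**Proposition 3.8.** *Let $k$ be a smooth radial kernel, and let $\rho$ be continuous and strictly positive. In both cases, there are a real unit vector $f\in L^2(\mathbb K)$ and a bounded self-adjoint operator $\mathcal R_0$ on $L^2(\mathbb K)$ with the following properties.*

*(i) If $v=f$ or $v$ lies in the range of $\mathcal R_0$, then $v$ has a continuous version, and*
$$v(z)=\int_{\mathbb K}v(Ay+z)f(y)\,dy \tag{9}$$
*for all $z\in\mathbb K$ and all admissible $A$.*

*(ii) $\mathcal R_0$ fixes $f(\cdot+z)|_{\mathbb K}$ for every $z\in\mathbb K$.*

*(iii) If $\mathcal R_\varepsilon$ converges on $L^p$, then $\mathcal R_0$ is bounded in the norm of $L^p(\mathbb K)$.*

*Proof. Step 1: Choice of $\varepsilon$.* The function $r_\varepsilon=(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\phi(0)$ satisfies $\langle u,r_\varepsilon\rangle_\varepsilon=u(0)$ for $u\in\mathbb H$. Put
$$\ell=\|r_\varepsilon\|_\varepsilon^2=\sup_{u\ne0}\frac{u(0)^2}{\|u\|_\varepsilon^2},\qquad \delta^2=\frac{\varepsilon\|r_\varepsilon\|_{\mathbb H}^2}\ell=-\frac{d\log\ell}{d\log\varepsilon}.$$
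Since $\mathbb H$ is dense in $C(\mathbb X)$, we have $\ell\to\infty$ as $\varepsilon\to0$.

Fix an integer $m\ge1$. Take a bounded, compactly supported $\chi$ on $\mathbb K$ with integral one and vanishing moments of orders $1,\dots,m-1$. The space $\mathbb H$ embeds into $C^m(\mathbb X)$. Comparing $u(0)$ with $\int u(ty)\chi(y)\,dy$ thus gives, for small $t$,
$$|u(0)|\le Ct^{-d/2}\|u\|_2+Ct^m\|u\|_{\mathbb H}.$$
With $t^m=\sqrt\varepsilon$, this yields $\ell=O(\varepsilon^{-d/(2m)})$. As $m$ is arbitrary, $\delta\to0$ along some sequence $\varepsilon\to0$. We work along this sequence from now on.

*Step 2: Rescaling.* Define $N$ by $N^d=\rho(0)\ell$. Define an isometry $U\colon L^2\to L^2(\mathbb K)$ by $Uu(y)=N^{-d/2}(u\sqrt\rho)(y/N)$ on $N\mathbb X$, and by zero elsewhere. Then $f_\varepsilon=Ur_\varepsilon/\sqrt\ell$ satisfies $f_\varepsilon(0)=1$ and $\|f_\varepsilon\|^2=1-\delta^2$.

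Let $A$ be admissible, let $z$ lie in a bounded subset of $\mathbb K$, and put $t=N^{-1/2}$. If $z=0$, we may also take $t=0$. By convexity, $\Gamma(x)=(1-t)Ax+z/N$ maps $\mathbb X$ into itself for large $N$. The identity $u(z/N)=\langle u\circ\Gamma,r_\varepsilon\rangle_\varepsilon$ and (8) give
$$\sqrt{\frac{\rho(0)}{\rho(z/N)}}\;Uu(z)=\int Uu\big((1-t)Ay+z\big)\,f_\varepsilon(y)\,\omega(y)\,dy+O(\delta\|u\|_\varepsilon), \tag{10}$$
where $\omega(y)^2=\rho(y/N)/\rho(\Gamma(y/N))$ on $N\mathbb X$. The error is uniform for $A$ near $I$. The factor $\omega$ is bounded and tends to one locally uniformly. It tends to one uniformly if also $A\to I$.

Two consequences follow. First, taking $A=I$ shows that $|Uu|\le C\|u\|_\varepsilon$ on bounded sets. Second, taking $u=r_\varepsilon/\sqrt\ell$, $z=0$, and $t=0$ shows that
$$\|f_\varepsilon\circ A-f_\varepsilon\|\to0\quad\text{as }\varepsilon\to0\text{ and admissible }A\to I\text{ jointly}. \tag{11}$$

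*Step 3: Compactness.* Admissible matrices form a set with interior points arbitrarily close to $I$. Given $\eta>0$, (11) thus provides a smooth, compactly supported probability density $\kappa$ on this set such that $g_\varepsilon=\int(f_\varepsilon\circ A)\,\kappa(A)\,dA$ satisfies $\limsup\|g_\varepsilon-f_\varepsilon\|\le\eta$. Differentiating $g_\varepsilon(e^{sE}y)$ in $s$ for elementary matrices $E$, and moving the derivative onto $\kappa$, gives
$$\big\||y|\,\nabla g_\varepsilon\big\|\le C_\eta. \tag{12}$$
Rellich's theorem on annuli and the boundedness of $f_\varepsilon$ near $0$ now give a subsequence with $f_\varepsilon\to f$ in $L^2$ on bounded sets.

We show that no mass escapes to infinity. By (10) with $A=I$, and by (11) for the matrix $(1-t)I$,
$$f_\varepsilon(z)=\int f_\varepsilon(y+z)f_\varepsilon(y)\,dy+o(1).$$
On $\{|y|>R\}$, replacing $f_\varepsilon(y+z)$ by $f_\varepsilon(y)$ changes the integral by at most $2\eta+C_\eta|z|/(R-|z|)+o(1)$, by (12). Let $\varepsilon\to0$, then $R\to\infty$, then $\eta\to0$. We obtain
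$$f(z)=\int f(y+z)f(y)\,dy+1-\|f\|^2$$
for almost every $z\in\mathbb K$. The integral vanishes as $|z|\to\infty$, and $f\in L^2(\mathbb K)$. Hence $\|f\|=1$, and $f_\varepsilon\to f$ in $L^2(\mathbb K)$.

*Step 4: The limit operator.* Pass to a subsequence along which $U\mathcal R_\varepsilon U^*$ converges in the weak operator topology, and call the limit $\mathcal R_0$. Since $\rho$ is bounded above and below, uniform $L^p$ bounds for $\mathcal R_\varepsilon$ pass to $U\mathcal R_\varepsilon U^*$ and then to $\mathcal R_0$. This proves (iii).

Suppose that $\|u_\varepsilon\|_\varepsilon$ is bounded and $Uu_\varepsilon\to v$ weakly. Since $f_\varepsilon\omega\to f$ strongly, (10) shows that $Uu_\varepsilon(z)$ converges to the right side of (9), boundedly on bounded sets. That right side is continuous in $z$, so (9) holds for $v$. By (1), this applies to $u_\varepsilon=\mathcal R_\varepsilon U^*g$ for any $g\in L^2(\mathbb K)$, as well as to $r_\varepsilon/\sqrt\ell$. This proves (i).

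Finally, let $u_\varepsilon=r_\varepsilon\circ\Gamma/\sqrt\ell$ with $A=I$. Then $Uu_\varepsilon\to f(\cdot+z)|_{\mathbb K}$ strongly. By (1) and (8), $\|u_\varepsilon-\mathcal R_\varepsilon u_\varepsilon\|_2=O(\delta)$. This proves (ii). ∎

*Proof of Theorem 3.3. Interior case.* With $A=I$, (9) reads $\widehat v=\widehat v\,\overline{\widehat f}$. Taking $v=f$ gives $\widehat f=1_\Omega$ for a set $\Omega$ of finite positive measure. The range of $\mathcal R_0$ thus consists of functions with spectrum in $\Omega$. The translates of $f$ span this space and are fixed by $\mathcal R_0$. Being self-adjoint, $\mathcal R_0$ is therefore the Fourier multiplier $1_\Omega$. Since $L^1$ multipliers are continuous, $p>1$.

Now let $\mathbb X$ be a ball centered at $0$. Then $\lambda O$ is admissible for every orthogonal $O$ and $0<\lambda\le1$. By (9),
$$\int f(Ay)f(y)\,dy=f(0)=\|f\|^2.$$
By Plancherel's theorem, this says that $A^\top\Omega\subset\Omega$ up to a null set. So the set of density points of $\Omega$ is invariant under all maps $\lambda O$, and $\Omega$ is a ball up to a null set. For $d\ge2$, (F) gives $p=2$.

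*Endpoint case.* Extend functions by zero to $\mathbb R$. Now let $\widehat v$ denote the Laplace transform, which identifies $L^2(\mathbb K)$ with the Hardy space $H^2$ of the right half-plane. We use the standard theory of inner functions (Garnett, 2007, Chapter II).

By (9), the autocorrelation of $f$ is $f(z)+f(-z)$. On the imaginary axis, this means $|\widehat f|^2=2\operatorname{Re}\widehat f$. Hence $\Theta=1-\widehat f$ is an inner function.

A function $v\in L^2(\mathbb K)$ is orthogonal to all $f(\cdot+z)$, $z\ge0$, if and only if $\overline{\widehat f}\,\widehat v\in H^2$. This is equivalent to $\widehat v\in\Theta H^2$. Similarly, (9) with $A=I$ says that $\overline\Theta\,\widehat v\perp H^2$. By Proposition 3.8, $\mathcal R_0$ is therefore the orthogonal projection onto $H^2\ominus\Theta H^2$.

We next identify $\Theta$. Let $0<\lambda<1$. By (9), the function $f-\lambda^{-1}f(\cdot/\lambda)$ is orthogonal to all $f(\cdot+z)$, $z\ge0$. Thus $\Theta(\lambda\,\cdot)-\Theta\in\Theta H^2$, so $\Theta$ divides $\Theta(\lambda\,\cdot)$. A zero $\zeta$ of $\Theta$ would make every $\lambda\zeta$ a zero, so $\Theta$ has no zeros.

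The singular measure $\sigma$ of $\Theta$ satisfies $\sigma(E)\le\lambda^{-1}\sigma(\lambda E)$. Integrating over $\lambda\in[1/2,1]$ shows that $\sigma$ vanishes on Lebesgue null sets not containing $0$. So $\sigma$ is concentrated at $0$. Since $\Theta(\zeta)\to1$ as $\zeta\to+\infty$ and $f(0)=1$, we conclude that
$$\Theta(\zeta)=e^{-1/\zeta},\qquad f(y)=\frac{J_1(2\sqrt y)}{\sqrt y},$$
where $J_n$ denotes the Bessel function of order $n$.

Let $g(y)=e^{-y}$. The projection of $\widehat g(\zeta)=1/(\zeta+1)$ is $(1-\Theta(1)\Theta(\zeta))/(\zeta+1)$, so
$$\mathcal R_0g=(1-e^{-1})\,g+e^{-1}\,g*f.$$
By Proposition 3.8(iii), $g*f\in L^p(\mathbb K)$. Moreover, $f-g*f=g+g*f'$, and $f'(y)=-J_2(2\sqrt y)/y=O((1+y)^{-5/4})$. Hence $f\in L^p(\mathbb K)$. Since
$$f(y)=\pi^{-1/2}y^{-3/4}\cos(2\sqrt y-3\pi/4)+O(y^{-5/4}),$$
this forces $p>4/3$. Duality gives $p<4$. ∎

**Remark 3.9.** Smoothness cannot be omitted. The kernel $e^{-|x-x'|}$ has a decreasing spectral density, and on $[-1,1]$ its norm is given by
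$$2\|u\|_{\mathbb H}^2=\int(u'^2+u^2)\,dx+u(-1)^2+u(1)^2.$$
The function $\mathcal R_\varepsilon h$ uniquely minimizes $\|u-h\|_2^2+\varepsilon\|u\|_{\mathbb H}^2$, and truncating $u$ at $\pm\|h\|_\infty$ increases neither term. So $\mathcal R_\varepsilon$ is a contraction on $L^\infty$. By duality and interpolation, it converges on $L^p$ for all $1\le p<\infty$.

### 3.6 Relationships with Other Results

**Orthogonal series.** The range $4/3<p<4$ is Pollard's range for Legendre series. The failure at its endpoints is due to Newman and Rudin (1952), whose use of consecutive partial sums we follow. Chebyshev expansions of the Gaussian kernel were used for stable computation by Fornberg et al. (2011).

**The ball multiplier.** Kenig et al. (1982) transplanted Fefferman's theorem to eigenfunction expansions of elliptic operators. There, the sharp spectral cutoff is part of the summation method. Here, the Tikhonov filter is smooth, and the cutoff is created by the kernel.

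**Equivalent kernels.** Sollich and Williams (2004) approximated the Gaussian smoothing filter by a sharp frequency cutoff in the translation-invariant setting. The limits in Section 3.5 are analogues of the bulk and hard-edge limits of Christoffel–Darboux kernels. Deriving such limits from the extremal property of reproducing kernels is in the spirit of Lubinsky (2009).

**Finite smoothness.** Hangelbroek et al. (2010) bound the Lebesgue constants of interpolation with Sobolev kernels at quasi-uniform points on compact manifolds. Theorem 3.3 excludes the analogous bound for $\mathcal R_\varepsilon$ with smooth radial kernels on convex bodies.

To our knowledge, Theorems 3.1–3.3 are also new as statements about the population version of kernel ridge regression, which is the operator $\mathcal R_\varepsilon$.

## 4 Examples

In this section, $k$ is Gaussian and $\rho$ is uniform.

### 4.1 Unimodal Maps

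Let $F(x)=1-2|x|^s$ on $[-1,1]$, with $s>1$. For $s=2$, this is the logistic map up to an affine change of variables. Let $g$ be a continuous density with $g(0)>0$, such as the constant density or a normalized kernel function. Then
$$\mathcal Pg(y)\le C(1-y)^{1/s-1},\qquad \int_{1-t}^1\mathcal Pg\,d\mu\asymp t^{1/s}.$$
If $s<4$, then $\mathcal Pg\in L^q$ for some $q>4/3$. If $s\ge4$, Theorem 3.1(iii) applies. Thus
$$\|\mathcal P_\varepsilon g-\mathcal Pg\|_1\to0\quad\Longleftrightarrow\quad s<4,$$
and for $s>4$ the error is unbounded.

The failure persists for empirical estimates. Let $\widehat{\mathcal P}_\varepsilon=(\widehat{\mathcal C}_{XX}+\varepsilon\mathcal I)^{-1}\widehat{\mathcal C}_{YX}$ be computed from $n$ independent pairs. The resolvent identity gives
$$\mathbb E\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|_{\mathbb H\to\mathbb H}\le Cn^{-1/2}\varepsilon^{-2}\qquad(\varepsilon\le1).$$
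For $\varepsilon_n=n^{-a}$ with $0<a<1/4$, this estimation error vanishes. Nevertheless, for the polynomial map $F(x)=1-2x^6$ and any density $g\in\mathbb H$ with $g(0)>0$,
$$\limsup_{n\to\infty}\mathbb E\|\widehat{\mathcal P}_{\varepsilon_n}g-\mathcal Pg\|_1=\infty.$$

### 4.2 Eigenfunctions

Let $\mathbb X=[-1,1]^d$ with $d\ge2$, and fix $\varepsilon_j\to0$. Choose a nonconstant $\psi_0$ as in Theorem 3.2(ii). Let $\psi$ be a nonzero multiple of $\psi_0-\int\psi_0\,d\mu$ with $|\psi|\le1/2$. The transition density $1+\psi(x)\psi(y)$ with respect to $\mu$ is continuous and positive, and it defines a reversible chain. Its nonzero eigenvalues are $1$ and $\|\psi\|_2^2$, with eigenfunctions $1$ and $\psi$.

The range of $\mathcal P_\varepsilon$ is spanned by $\mathcal R_\varepsilon1$ and $\mathcal R_\varepsilon\psi$. In this basis, its matrix tends to $\operatorname{diag}(1,\|\psi\|_2^2)$. Its two leading eigenfunctions can thus be written as
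$$\mathcal R_\varepsilon1+o(1)\,\mathcal R_\varepsilon\psi\qquad\text{and}\qquad\mathcal R_\varepsilon\psi+o(1)\,\mathcal R_\varepsilon1,$$
and they converge in $L^2$ to the true ones. However, $\mathcal R_\varepsilon\psi_0$ is a combination of them with bounded coefficients. So at least one of the two is unbounded along $\varepsilon_j$ in every $L^p$ with $p>2$.

## 5 Conclusion

We determined the integrability that Gaussian kernel Perron–Frobenius operators require for $L^1$ convergence on intervals and cubes with smooth positive reference densities. On an interval, the Hilbert space condition $q\ge2$ can be relaxed to $q>4/3$ and no further. On a cube of dimension at least two, the exponent cannot be lowered at all. On convex bodies with continuous positive reference densities, no smooth radial kernel in the sense of Definition 2.1 gives convergence on all of $L^1$.

We do not know whether the threshold $q=2$ holds for every convex body of dimension at least two and every smooth radial kernel. Our results also concern a fixed kernel and Tikhonov regularization. They do not cover shrinking bandwidths or other spectral filters, which are natural candidates for restoring $L^1$ convergence.

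## References

C. Fefferman. The multiplier problem for the ball. *Ann. of Math.*, 94:330–336, 1971.

B. Fornberg, E. Larsson, and N. Flyer. Stable computations with Gaussian radial basis functions. *SIAM J. Sci. Comput.*, 33:869–892, 2011.

J. B. Garnett. *Bounded Analytic Functions*. Springer, revised first edition, 2007.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42:1732–1760, 2010.

C. E. Kenig, R. J. Stanton, and P. A. Tomas. Divergence of eigenfunction expansions. *J. Funct. Anal.*, 46:28–44, 1982.

S. Klus, I. Schuster, and K. Muandet. Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. *J. Nonlinear Sci.*, 30:283–315, 2020. arXiv:1712.01572.

H. Köhler. On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210, 2023.

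V. Kostic, K. Lounici, P. Novelli, and M. Pontil. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023.

Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

D. S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.*, 170:915–939, 2009.

M. Mollenhauer and P. Koltai. Nonparametric approximation of conditional expectation operators. arXiv:2012.12917, 2020.

J. Newman and W. Rudin. Mean convergence of orthogonal series. *Proc. Amer. Math. Soc.*, 3:219–222, 1952.

F. Philipp, M. Schaller, K. Worthmann, S. Peitz, and F. Nüske. Error bounds for kernel-based approximations of the Koopman operator. arXiv:2301.08637, 2023.

H. Pollard. The mean convergence of orthogonal series. I. *Trans. Amer. Math. Soc.*, 62:387–403, 1947.

W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

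P. Sollich and C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. *NIPS*, 2004.

E. M. Stein. On limits of sequences of operators. *Ann. of Math.*, 74:140–170, 1961.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
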